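\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Lg}{\mathbb{L}}
\newcommand{\Fm}{\mathcal{L}}
\newcommand{\ex}[1]{\Theta^{\oplus}_{#1}}
\newcommand{\post}[1]{\ensuremath{(\Theta^{\oplus}#1)}}
\newcommand{\Loop}[1]{\ensuremath{(\mathrm{L}_{#1})}}
\newcommand{\til}{\mathord{\sim}}
\newcommand{\res}{\mathbin{\upharpoonright}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\wk}{\trianglelefteq}
\newcommand{\st}{\vartriangleleft}

\title{AGM-like Partial Meet Abductive Expansion in Finitary Distributive Logics: Postulates on Four Inputs Suffice}
\author{Claude}
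\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Building on Pagnucco's work, Eliano \cite{Eliano} recently proposed a paraconsistent \textbf{AGM}-like abductive expansion operation. His main theorem states that seven postulates characterize its transitively relational \textit{partial meet} construction in classical logic and in \textbf{RCbr}. This paper proves a representation theorem for every finitary Tarskian logic with conjunction and with a disjunction that obeys proof by cases. No negation, implication or replacement property is required. Prime theories take the place of maximal supersets, success is stated as acceptance of the input, and the supplementary postulates are given a negation-free form. These changes make no difference in Eliano's two logics, on inputs that have an explanation. One new postulate, on four inputs, completes the list. The preference relation is subject to no definability condition and can always be taken to be a total preorder. For each belief set, I determine whether two, three or four inputs are needed; in \textbf{LP}, for instance, postulates on three inputs cannot suffice. As a special case, the original seven postulates fail to characterize the construction on explainable inputs precisely when there are such inputs and the belief set has exactly three maximal non-trivial supersets. A postulate on three inputs repairs that case.
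\end{abstract}

\section{Introduction}

On Peirce's account, an inquirer who meets a surprising fact has to devise hypotheses and then choose among them. The second task lends itself to the methods of Alchourr\'on, G\"ardenfors and Makinson \cite{AGM}. One ranks the ways in which the present beliefs could be completed so as to include the fact, and accepts what the best completions have in common. Pagnucco \cite{Pagnucco} developed this idea classically. Eliano \cite{Eliano} adapted it to the paraconsistent logic \textbf{RCbr} \cite{CFT}, in a system called \textbf{AGM}$p_{abd}$, and required that the operation be applied only to facts that are not yet believed. His main result \cite[Theorem 6.15]{Eliano} says that seven postulates describe exactly the operations that come from a transitive ranking.

Two features of that result motivate this paper. The first is its dependence on \textit{strong negation}. Classical negation is definable in \textbf{RCbr}, and both the postulates and the proof use it. Paraconsistent logics such as Priest's \textbf{LP} \cite{Priest} and the Belnap--Dunn logic \textbf{FDE} are therefore out of reach, and so is intuitionistic logic. The second is the requirement of \textit{surprise}. A disjunction of two surprising facts may already be believed, so the admissible inputs are not closed under disjunction. The proof in \cite{Eliano} nevertheless expands by such disjunctions, and the theorem has a counterexample (Example \ref{ex:three}).

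For all finitary logics with conjunction and disjunction, in the sense of Definition \ref{def:logic}, I obtain the following.

\begin{description}
\item (i) \textit{Representation}: negation-free versions of the seven postulates, together with an eighth postulate on four inputs, characterize transitively relational partial meet expansion over prime theories (Theorem \ref{thm:main}).
\item (ii) \textit{Optimality}: four inputs are needed exactly when the prime theories above the belief set contain a certain four-element configuration, a \textit{square}. In its absence, three are needed exactly when the belief set has three minimal prime extensions, no more and no fewer. In all remaining cases the seven postulates suffice (Theorem \ref{thm:sharp}). The lower bounds hold for postulates of any form.
\item (iii) \textit{Consequences}: the exact range of validity of Eliano's theorem on explainable inputs, with a repair (Corollary \ref{cor:boolean}), and a representation theorem for revision (Corollary \ref{cor:revision}).
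\end{description}

The closest general results are those of Delgrande, Peppas and Woltran \cite{DPW} and of Falakh, Rudolph and Sauerwald \cite{FRS}. They represent revision by total preorders with the help of an acyclicity scheme of unbounded length, and \cite{FRS} shows that the scheme is redundant in logics with disjunction. In both works there is no requirement of surprise. Moreover, the preorders must be \textit{regular}, or \textit{min-expressible}: the best models of an input must be exactly the models of some set of sentences. Without strong negation this is a real restriction even in a finite language, since any model that satisfies more sentences than a best model must then be best as well. The construction of \cite{Eliano} has no such condition, and none is imposed here. The resulting class of operations is different (Remark \ref{rem:unsound}), and disjunction no longer makes acyclicity redundant.\footnote{There is other related work. Restall and Slaney \cite{RS} studied belief revision over \textbf{FDE}. Schwind, Konieczny and Pino P\'erez \cite{SKP} proved a representation theorem for revision of single formulas in \textbf{LP}. The idea of adapting expansion by attending to minimal models, which underlies Definition \ref{def:res}, appears there. Ben-Naim \cite{BenNaim} characterized preferential, rather than ranked, consequence relations in many-valued settings, with and without definability preservation. In choice theory, Caradonna \cite{Caradonna} characterized the domains on which the weak axiom of revealed preference implies rationalizability. There the whole set of best alternatives is observed, whereas here only its intersection is.}

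Some tools are standard. The passage from acyclicity to a total preorder is Richter's argument \cite{Richter}, and the new postulate is a relative of the rule Loop of \cite{KLM} and of the scheme of \cite{DPW}. The main new step is the bound on the length of a shortest cycle (Lemmas \ref{lem:local} and \ref{lem:short}). Its last part adapts the familiar reason why incomparability graphs have no induced cycle of length five or more \cite{Gallai}. Proofs are collected in the appendices.

\section{Distributive Logics}
\label{sec:logic}

A \textit{Tarskian logic} $\Lg=\langle\Fm,Cn\rangle$ consists of a non-empty set of sentences, of any cardinality, and a closure operator on it. I write $\Gamma\vdash\varphi$ for $\varphi\in Cn(\Gamma)$. The logic is \textit{finitary} if every consequence of a set follows from a finite subset. A \textit{belief set} is a set $T=Cn(T)$, and a set $\Gamma$ is \textit{non-trivial} if $Cn(\Gamma)\neq\Fm$. The intersection of the empty family is $\Fm$.

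\begin{definition}[Distributive logic]\label{def:logic}
A finitary Tarskian logic is \textit{distributive} if it has binary connectives $\land$ and $\lor$ such that, for all $\Gamma,\varphi,\psi$,
\begin{align*}
Cn(\{\varphi\land\psi\})&=Cn(\{\varphi,\psi\}),\\
Cn(\Gamma\cup\{\varphi\lor\psi\})&=Cn(\Gamma\cup\{\varphi\})\cap Cn(\Gamma\cup\{\psi\}).
\end{align*}
It is \textit{Boolean} if, in addition, each $\varphi$ has a \textit{strong negation} $\til\varphi$, with $\vdash\varphi\lor\til\varphi$ and $Cn(\{\varphi,\til\varphi\})=\Fm$.
\end{definition}

Classical propositional logic \textbf{CPL}, \textbf{mbC} and \textbf{RCbr} are Boolean. Further distributive logics are \textbf{LP}, \textbf{FDE}, Nelson's \textbf{N4}, da Costa's $C_\omega$ and intuitionistic logic. \textit{From now on, $\Lg$ is distributive.} In the examples, languages have infinitely many variables.

\begin{definition}[Prime theory]
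A non-trivial belief set $x$ is a \textit{prime theory} if $\varphi\lor\psi\in x$ implies $\varphi\in x$ or $\psi\in x$. For a belief set $T$, $\Min(T)$ is the set of $\subseteq$-minimal prime theories including $T$.
\end{definition}

\begin{lemma}\label{lem:prime}
Let $T$ be a non-trivial belief set.
\begin{description}
\item (i) Every prime theory including $T$ includes a member of $\Min(T)$, and $T=\bigcap\Min(T)$. In particular, $\Min(T)\neq\emptyset$.
\item (ii) If $x\in\Min(T)$ and $\varphi\in x$, then $\varphi\lor\beta\in T$ for some $\beta\notin x$.
\item (iii) A prime theory that includes an intersection of finitely many belief sets includes one of them.
\item (iv) If $\Lg$ is Boolean, the prime theories are the maximal non-trivial sets.
\end{description}
\end{lemma}

The next operation will do the work that strong negation does in \cite{Eliano}.

\begin{definition}[Restriction]\label{def:res}
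The \textit{restriction} of $T$ to $\varphi$ is
\[
T\res\varphi=\{\delta\in\Fm:\ \delta\lor\beta\in T\text{ for every }\beta\text{ such that }\varphi\lor\beta\in T\}.
\]
The sentence $\varphi$ is \textit{open in} $T$ if $T\res\varphi\neq\Fm$.
\end{definition}

\begin{lemma}\label{lem:res}
Let $T$ be a non-trivial belief set.
\begin{description}
\item (i) $T\res\varphi=\bigcap\{x\in\Min(T):\varphi\in x\}$. Thus $\varphi$ is open in $T$ if and only if it belongs to a member of $\Min(T)$.
\item (ii) If $\varphi\in T$, then $T\res\varphi=T$, and so $\varphi$ is open in $T$.
\item (iii) If $\Lg$ is Boolean, then $T\res\varphi=Cn(T\cup\{\varphi\})$, and $\varphi$ is open in $T$ if and only if $\til\varphi\notin T$.
\end{description}
\end{lemma}

\section{AGM\texorpdfstring{$p_{abd}$}{} system preliminaries}
\label{sec:prelim}

Neither the postulates nor the construction relate different initial belief sets. So let us fix a non-trivial belief set $\Theta$. A \textit{world} is a prime theory including $\Theta$, and $[\varphi]$ is the set of worlds that contain $\varphi$.

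\begin{definition}[Appropriate and explainable sentences]
A sentence $\varphi$ is \textit{appropriate} if $\varphi\notin\Theta$ and $\Theta\cup\{\varphi\}$ is non-trivial. Its set of \textit{abductive hypotheses} is
\[
H(\Theta,\varphi)=\{\alpha:\ \Theta\cup\{\alpha\}\vdash\varphi,\ \ \Theta\cup\{\alpha\}\text{ is non-trivial},\ \ \alpha\nvdash\varphi\}.
\]
An appropriate $\varphi$ is \textit{explainable} if $H(\Theta,\varphi)\neq\emptyset$.
\end{definition}

By Lemma \ref{lem:prime}, $\varphi$ is appropriate if and only if $\varphi\notin\Theta$ and $[\varphi]\neq\emptyset$. In a Boolean logic this says that $\varphi\notin\Theta$ and $\til\varphi\notin\Theta$, which is the definition of an appropriate pair in \cite{Eliano}.

\begin{lemma}\label{lem:hyp}
Let $\varphi$ be appropriate.
\begin{description}
\item (i) A non-trivial belief set $T\supseteq\Theta$ meets $H(\Theta,\varphi)$ if and only if $\varphi\in T$ and $\varphi$ is explainable.
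\item (ii) If $\Lg$ is Boolean, $\varphi$ is explainable if and only if some prime theory neither contains $\varphi$ nor includes $\Theta$.
\end{description}
\end{lemma}

Contrary to \cite[Lemma 5.2]{Eliano}, an appropriate sentence need not be explainable. By (ii), $p\to q$ has no hypothesis over $Cn(\{p\})$ in \textbf{CPL}. At such an input the original success postulate cannot be met, and the original construction has nothing to select from. One may either leave these inputs out or ask only that they be accepted. The following notion covers both policies in Boolean logics.

\begin{definition}[Input domain]
An \textit{input domain} is a set $D$ of appropriate sentences such that:
\begin{description}
\item (D1) if $\varphi\in D$, $\psi\vdash\varphi$ and $[\psi]\neq\emptyset$, then $\psi\in D$;
\item (D2) for every appropriate $\varphi$ there is $\psi\in D$ with $[\psi]=[\varphi]$.
\end{description}
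\end{definition}

\begin{lemma}\label{lem:domain}
The appropriate sentences form an input domain. If $\Lg$ is Boolean and $\Theta\neq Cn(\emptyset)$, so do the explainable sentences.
\end{lemma}

When $\Theta=Cn(\emptyset)$, nothing is explainable. \textit{From now on, $D$ is an arbitrary input domain}, and its members are called \textit{inputs}. Two configurations of worlds will decide which postulates are needed.

\begin{definition}[Triangles and squares]\label{def:shapes}
A \textit{triangle} consists of worlds $x_1,x_2,x_3$ whose intersection is $\Theta$, while no two of them have intersection $\Theta$. A \textit{square} consists of worlds $x_1,x_2,x_3,x_4$ such that
\[
x_1\subsetneq x_3,\qquad x_2\subsetneq x_4,\qquad x_1\nsubseteq x_4,\qquad x_2\nsubseteq x_3,\qquad x_1\cap x_2\neq\Theta .
\]
Put $\ell(\Theta)=4$ if there is a square, $\ell(\Theta)=3$ if there is a triangle but no square, and $\ell(\Theta)=2$ otherwise.
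\end{definition}

The members of a triangle are pairwise incomparable. By Lemma \ref{lem:prime}(i) and (iii), a triangle exists if and only if $\Min(\Theta)$ has exactly three elements. In a square, no member of $\{x_1,x_3\}$ is comparable with a member of $\{x_2,x_4\}$, since this would give $x_1\subseteq x_4$ or $x_2\subseteq x_3$.\footnote{A square is thus a copy of the order $\mathbf{2}+\mathbf{2}$, whose absence defines interval orders \cite{Fishburn}, lying inside $[\varphi]$ for a single input $\varphi$.} Boolean logics have no squares, but elsewhere they are common.

\begin{example}\label{ex:LP}
Let $\Lg$ be \textbf{LP} or \textbf{FDE}, in the signature $\{\land,\lor,\neg\}$, and let $\Theta=Cn(\Gamma)$ with $\Gamma$ finite. Take distinct variables $p,q$ not occurring in $\Gamma$. Let $x(i,j)$ be the set of sentences with a designated value ($\mathsf t$ or $\mathsf b$) when $p$ has value $i$, $q$ has value $j$, and all other variables have the value $\mathsf b$ (``both''). For $i\in\{\mathsf t,\mathsf f\}$ this is a world. Put
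\[
x_1=x(\mathsf t,\mathsf t),\quad x_2=x(\mathsf f,\mathsf t),\quad x_3=x(\mathsf t,\mathsf b),\quad x_4=x(\mathsf f,\mathsf b).
\]
Changing the value of a variable to $\mathsf b$ preserves designation, so $x_1\subseteq x_3$ and $x_2\subseteq x_4$. The sentence $\neg q$ shows that both inclusions are proper. Also $p\in x_1\setminus x_4$ and $\neg p\in x_2\setminus x_3$. Finally $q\in x_1\cap x_2$, while $q\notin x(\mathsf t,\mathsf f)\supseteq\Theta$. Hence $\ell(\Theta)=4$.
\end{example}

\section{AGM\texorpdfstring{$p_{abd}$}{} abductive expansion -- postulates}
\label{sec:post}

An \textit{operation} $\oplus$ assigns a set of sentences $\ex\varphi$ to each input $\varphi$. As in \cite[Section 5]{Eliano}, a postulate is asserted only when every sentence by which it expands is an input.

\begin{definition}[Postulates]\label{def:post}\mbox{}
\begin{description}
\item[\post1] $\ex\varphi$ is a belief set \hfill(\textit{closure})
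\item[\post2] $\Theta\subsetneq\ex\varphi$ \hfill(\textit{inclusion})
\item[\post{3^*}] $\varphi\in\ex\varphi$ \hfill(\textit{success})
\item[\post4] $\ex\varphi$ is non-trivial \hfill(\textit{non-triviality})
\item[\post5] If $Cn(\{\varphi\})=Cn(\{\psi\})$, then $\ex\varphi=\ex\psi$ \hfill(\textit{extensionality})
\item[\post{6^*}] $\ex\varphi\subseteq\ex{\varphi\lor\psi}\res\varphi$ \hfill(\textit{supplementary 1})
\item[\post{7^*}] If $\varphi$ is open in $\ex{\varphi\lor\psi}$, then $\ex{\varphi\lor\psi}\subseteq\ex\varphi$ \hfill(\textit{supplementary 2})
\item[\post8] If $\varphi_2$ is open in $\ex{\varphi_1}$, $\varphi_3$ is open in $\ex{\varphi_2}$ and $\varphi_4$ is open in $\ex{\varphi_3}$, then $\ex{\varphi_1}\subseteq\ex{\varphi_4}\res\varphi_1$ \hfill(\textit{four-input loop})
\end{description}
The first four are the \textit{basic postulates}.
\end{definition}

If the best accounts of $\varphi$ leave $\psi$ open, then $\psi$ has an account at least as good as any account of $\varphi$. Postulate \post8 says that three such comparisons can be chained: a best account of $\varphi_4$ in which $\varphi_1$ holds is then a best account of $\varphi_1$. It is the case $n=4$ of the following condition, defined for $n\geq2$:
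\begin{description}
\item[\Loop n] If $\varphi_{i+1}$ is open in $\ex{\varphi_i}$ for $1\leq i<n$, then $\ex{\varphi_1}\subseteq\ex{\varphi_n}\res\varphi_1$.
\end{description}

\begin{lemma}\label{lem:L2}
Given the basic postulates, \Loop{n+1} implies \Loop n, and \Loop2 is equivalent to the conjunction of \post5, \post{6^*} and \post{7^*}.
\end{lemma}

\subsection{Distinctions between the Boolean and the general postulates}
\label{sec:dist}

In place of the starred postulates, \cite{Eliano} has:
\begin{description}
\item[\post3] $\ex\varphi\cap H(\Theta,\varphi)\neq\emptyset$;
\item[\post6] $\ex\varphi\subseteq Cn(\ex{\varphi\lor\psi}\cup\{\varphi\})$;
\item[\post7] if $\til\varphi\notin\ex{\varphi\lor\psi}$, then $\ex{\varphi\lor\psi}\subseteq\ex\varphi$.
\end{description}
Assume closure, inclusion and non-triviality. By Lemma \ref{lem:hyp}(i), \post3 and \post{3^*} are equivalent at every explainable input. By Lemma \ref{lem:res}(iii), in a Boolean logic \post6 and \post7 are equivalent to \post{6^*} and \post{7^*}, respectively. Outside Boolean logics some change is unavoidable: \post7 cannot be stated, and \post6 can fail for the construction (Remark \ref{rem:unsound}).

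\section{AGM\texorpdfstring{$p_{abd}$}{} abductive expansion -- construction}
\label{sec:constr}

In \cite{Eliano}, the agent selects from the \textit{surplus set} $\Theta\top\varphi$, which consists of the maximal non-trivial supersets of $\Theta$ that meet $H(\Theta,\varphi)$. If $\Lg$ is Boolean and $\varphi$ is explainable, then $\Theta\top\varphi=[\varphi]$, by Lemmas \ref{lem:prime}(iv) and \ref{lem:hyp}(i). In general there are too few maximal sets. In intuitionistic logic, for instance, each of them contains every classical tautology. I therefore let the agent select from $[\varphi]$.

\begin{definition}[Transitively relational partial meet expansion]\label{def:constr}
For a binary relation $\leqslant$ on worlds, define $\gamma_\leqslant$ by the \textit{marking-off identity}
\[
\gamma_\leqslant(\varphi)=\{x\in[\varphi]:\ y\leqslant x\text{ for every }y\in[\varphi]\}.
\]
The relation \textit{generates} $\oplus$ if $\gamma_\leqslant(\varphi)\neq\emptyset$ and $\ex\varphi=\bigcap\gamma_\leqslant(\varphi)$ for every input $\varphi$. An operation is \textit{transitively relational} if some transitive relation generates it.
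\end{definition}

\begin{lemma}\label{lem:sound}
Every transitively relational operation satisfies the basic postulates and \Loop n for all $n\geq2$.
\end{lemma}

\begin{lemma}\label{lem:order}
An operation that satisfies the basic postulates and \Loop n for all $n\geq2$ is generated by a total preorder.
\end{lemma}

The central point is that the infinite scheme reduces to a single member.

\begin{lemma}\label{lem:collapse}
An operation that satisfies the basic postulates and \Loop{\ell(\Theta)} satisfies \Loop n for all $n\geq2$.
\end{lemma}

The two main results of the paper can now be stated.

\begin{theorem}[Representation]\label{thm:main}
Let $\Lg$ be a distributive logic, $\Theta$ a non-trivial belief set and $\oplus$ an operation on an input domain for $\Theta$. The following are equivalent:
\begin{description}
\item (i) $\oplus$ is transitively relational;
\item (ii) $\oplus$ satisfies the eight postulates of Definition \ref{def:post};
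\item (iii) $\oplus$ satisfies the basic postulates and \post8;
\item (iv) $\oplus$ is generated by a total preorder.
\end{description}
\end{theorem}

\begin{theorem}[Optimality]\label{thm:sharp}
Let $\Lg$ be a distributive logic, $\Theta$ a non-trivial belief set and $D$ an input domain for $\Theta$.
\begin{description}
\item (i) For $n\geq2$, the basic postulates and \Loop n characterize the transitively relational operations on $D$ if and only if $n\geq\ell(\Theta)$. In particular, the first seven postulates of Definition \ref{def:post} do so if and only if there is neither a triangle nor a square.
\item (ii) If $\ell(\Theta)\geq3$, there is an operation that is not transitively relational, but agrees on each set of fewer than $\ell(\Theta)$ inputs with some transitively relational operation.
\end{description}
\end{theorem}

The operation in (ii) satisfies every sound postulate whose instances each depend on fewer than $\ell(\Theta)$ values of $\oplus$. By Example \ref{ex:LP}, then, no family of postulates on at most three inputs, even an infinite one, characterizes the construction for a finitely axiomatizable belief set of \textbf{LP} or \textbf{FDE}.

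\begin{remark}\label{rem:unsound}
If there is a square, some operation generated by a total preorder violates the original postulate \post6.
\end{remark}

In the setting of \cite{Eliano}, the results take the following form.

\begin{corollary}\label{cor:boolean}
Let $\Lg$ be Boolean, for instance \textbf{CPL}, \textbf{mbC} or \textbf{RCbr}. Let $\Theta\neq Cn(\emptyset)$ be a non-trivial belief set, and let the inputs be the explainable sentences. An operation is transitively relational if and only if it satisfies the original postulates \post1--\post7 and
\[
\text{if }\til\psi\notin\ex\varphi\text{ and }\til\chi\notin\ex\psi,\text{ then }\ex\varphi\subseteq Cn(\ex\chi\cup\{\varphi\}).
\]
The last condition can be omitted if and only if the number of maximal non-trivial supersets of $\Theta$ is different from three.
\end{corollary}

\begin{example}\label{ex:three}
The exception occurs even when all appropriate sentences are explainable, so it refutes \cite[Theorem 6.15]{Eliano} as stated. Let $x_1,x_2,x_3$ be the theories of three distinct two-valued valuations, and let $\Theta=x_1\cap x_2\cap x_3$. (For \textbf{RCbr}, evaluate $\neg$ classically and $\circ$ as constantly true; this is a two-element model of that logic.) These are the only worlds. An appropriate $\varphi$ is false under one of the valuations, and hence under infinitely many valuations. So it is explainable, by Lemma \ref{lem:hyp}(ii). Put
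\[
\ex\varphi=x_1\ \text{ if }[\varphi]=\{x_1,x_3\},\qquad \ex\varphi=\textstyle\bigcap[\varphi]\ \text{ otherwise}.
\]
Postulates \post1--\post5 are clear. In any instance of \post6 or \post7, either $[\varphi]=[\varphi\lor\psi]$ or $[\varphi]$ is a singleton, and in both cases the instance holds. A generating relation would have $x_1\leqslant x_2$, $x_2\leqslant x_3$ and $x_3\leqslant x_3$. If it were transitive, it would select $x_3$ from $\{x_1,x_3\}$, which is impossible.
\end{example}

Finally, the requirement of surprise can be lifted. This gives a theorem about revision with no min-expressibility assumption.

\begin{corollary}\label{cor:revision}
Let $K$ be a non-trivial belief set of a distributive logic, and let a set of sentences $K*\varphi$ be given for each $\varphi$ with $Cn(\{\varphi\})\neq\Fm$. The following are equivalent:
\begin{description}
\item (i) there is a total preorder on the prime theories, whose greatest elements are those including $K$, such that each $K*\varphi$ is the intersection of the greatest prime theories containing $\varphi$, and these exist;
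\item (ii) each $K*\varphi$ is a non-trivial belief set containing $\varphi$; it equals $Cn(K\cup\{\varphi\})$ whenever that set is non-trivial; and \post8 holds with $K*\varphi$ in place of $\ex\varphi$.
\end{description}
\end{corollary}

\section{Conclusion and Future Work}

In a finitary logic, conjunction and disjunction are enough for a finite axiomatization of transitively relational abductive expansion. The supplementary postulates compare two inputs at a time, and exactly two things can make this insufficient. Triangles come from the requirement that the input be surprising. Squares come from nested prime theories, which strong negation rules out. A single postulate on four inputs deals with both.

The proofs use finitarity in Lemma \ref{lem:prime}, and conjunction in order to isolate finitely many worlds. I do not know whether a bounded number of inputs suffices when either assumption is dropped. Lemma \ref{lem:hyp}(i) also shows that the present notion of hypothesis asks little of an expansion beyond acceptance of the fact. It would be of interest to have similar results for a prescribed stock of hypotheses.

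\begin{appendices}

\section{Supplementary Materials}

The facts in Lemma \ref{lem:prime} are standard for prime filters of distributive lattices. Proofs are included for completeness.

\begin{proof}[Proof of Lemma \ref{lem:prime}]
We begin with a separation property: \textit{if a non-empty set $I$ is closed under $\lor$ and disjoint from $T$, then some prime theory including $T$ is disjoint from $I$.} By finitarity and Zorn's lemma, there is a maximal belief set $x\supseteq T$ disjoint from $I$. It is non-trivial. If $\varphi,\psi\notin x$, there are $\iota,\kappa\in I$ with $x\cup\{\varphi\}\vdash\iota$ and $x\cup\{\psi\}\vdash\kappa$. Then $x\cup\{\varphi\lor\psi\}\vdash\iota\lor\kappa$, and $\iota\lor\kappa\in I$. So $\varphi\lor\psi\notin x$, and $x$ is prime.

(i) The intersection of a non-empty chain of prime theories is prime, so the first claim follows from Zorn's lemma. If $\delta\notin T$, separation with $I=\{\chi:\chi\vdash\delta\}$ gives a prime theory that includes $T$ and omits $\delta$. Hence some member of $\Min(T)$ omits $\delta$.

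(ii) Let $I=\{\chi:\chi\vdash\varphi\lor\beta\text{ for some }\beta\notin x\}$. This set contains $\varphi$ and every sentence outside $x$. It is closed under $\lor$, because $x$ is prime. If the claim failed, $I$ would be disjoint from $T$. Separation would then give a prime $y$ with $T\subseteq y\subseteq x\setminus\{\varphi\}$, against the minimality of $x$.

(iii) If each of the belief sets has a sentence outside the prime theory, the disjunction of these sentences is in the intersection and outside the prime theory.

(iv) A prime theory contains exactly one of $\varphi$ and $\til\varphi$, so no prime theory properly includes another. By (i), every non-trivial set is included in a prime theory. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:res}]
(i) Let $\delta\in T\res\varphi$ and $\varphi\in x\in\Min(T)$. Take $\beta\notin x$ with $\varphi\lor\beta\in T$, by Lemma \ref{lem:prime}(ii). Then $\delta\lor\beta\in T\subseteq x$, so $\delta\in x$. Conversely, let $\delta$ belong to the intersection, and let $\varphi\lor\beta\in T$. Each member of $\Min(T)$ contains $\beta$, or contains $\varphi$ and hence $\delta$. Thus $\delta\lor\beta\in\bigcap\Min(T)=T$.

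(ii) This follows from (i) and Lemma \ref{lem:prime}(i).

(iii) Here every prime theory including $T$ is in $\Min(T)$. So the intersection in (i) is $Cn(T\cup\{\varphi\})$. Moreover, one of these theories contains $\varphi$ if and only if one of them omits $\til\varphi$, that is, if and only if $\til\varphi\notin T$.
\end{proof}

\section{Sections \ref{sec:prelim}, \ref{sec:post} and \ref{sec:constr} proofs}

\subsection{Inputs and postulates}

\begin{proof}[Proof of Lemma \ref{lem:hyp}]
(i) If $\alpha\in T\cap H(\Theta,\varphi)$, then $\varphi\in Cn(\Theta\cup\{\alpha\})\subseteq T$. Conversely, let $\varphi\in T$ and $\alpha\in H(\Theta,\varphi)$. As in \cite[Lemma 5.7]{Eliano}, consider $\alpha\lor\varphi\in T$. Together with $\Theta$ it entails $\varphi$ and forms a subset of the non-trivial set $T$. Alone it does not entail $\varphi$, since $\alpha$ does not. So it is a hypothesis.

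(ii) If $\alpha$ is a hypothesis, some prime theory contains $\alpha$ and omits $\varphi$, and this theory cannot include $\Theta$. Conversely, suppose that a prime theory $x$ omits $\varphi$ and some $\theta\in\Theta$. Then $\alpha=\varphi\lor\til\theta$ belongs to $x$, so $\alpha\nvdash\varphi$. Since $Cn(\Theta\cup\{\alpha\})=Cn(\Theta\cup\{\varphi\})$, $\alpha$ is a hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:domain}]
If $\psi\vdash\varphi$ and $\varphi\notin\Theta$, then $\psi\notin\Theta$. This gives the first claim. For the second, use Lemma \ref{lem:hyp}(ii). A prime theory that omits $\varphi$ omits every sentence that entails $\varphi$, which gives (D1). For (D2), take $\theta\in\Theta\setminus Cn(\emptyset)$ and $\psi=\varphi\land\theta$. Then $[\psi]=[\varphi]$, and any prime theory omitting $\theta$ shows that $\psi$ is explainable.
\end{proof}

The following consequence of (D2) will be used twice:
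\begin{equation}\label{eq:input}
\text{if $S\neq\emptyset$ is a set of worlds and $\textstyle\bigcap S\neq\Theta$, then $\textstyle\bigcap S$ contains an input.}
\end{equation}
Indeed, any sentence of $\bigcap S\setminus\Theta$ is appropriate, and some input belongs to the same worlds.

\begin{proof}[Proof of Lemma \ref{lem:L2}]
We use success and Lemma \ref{lem:res}(ii) throughout. Since $\varphi_1$ is open in $\ex{\varphi_1}$, repeating $\varphi_1$ turns an instance of \Loop n into one of \Loop{n+1}.

Assume \Loop2. If $\varphi$ and $\psi$ have the same consequences, then $\psi$ is open in $\ex\varphi$, so $\ex\varphi\subseteq\ex\psi\res\varphi=\ex\psi$. By symmetry, \post5 holds. Since $\varphi\lor\psi$ is open in $\ex\varphi$, we get \post{6^*}. If $\varphi$ is open in $\ex{\varphi\lor\psi}$, then $\ex{\varphi\lor\psi}\subseteq\ex\varphi\res(\varphi\lor\psi)=\ex\varphi$, which is \post{7^*}.

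Conversely, assume these three postulates. Let $\varphi,\psi$ be inputs with $\psi$ open in $\ex\varphi$, and put $\chi=\varphi\land\psi$. By Lemma \ref{lem:res}(i), $\chi$ is open in $\ex\varphi$ and belongs to a world. By (D1), $\chi$, $\chi\lor\varphi$ and $\chi\lor\psi$ are inputs. The last two have the same consequences as $\varphi$ and $\psi$, respectively. Therefore
\[
\ex\varphi=\ex{\chi\lor\varphi}\subseteq\ex\chi\subseteq\ex{\chi\lor\psi}\res\chi=\ex\psi\res\chi=\ex\psi\res\varphi .
\]
The two inclusions are \post{7^*} and \post{6^*}. The last equality follows from Lemma \ref{lem:res}(i), because every member of $\Min(\ex\psi)$ contains $\psi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sound}]
Let a transitive $\leqslant$ generate $\oplus$, and write $\gamma$ for $\gamma_\leqslant$. Each $\ex\varphi$ is the intersection of a non-empty family of worlds containing $\varphi$, and $\varphi\notin\Theta$. This gives the basic postulates.

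Assume the antecedent of \Loop n. For each $i<n$, some $y_i\in\gamma(\varphi_i)$ contains $\varphi_{i+1}$. Otherwise, by primeness, $\varphi_{i+1}\lor\beta\in\ex{\varphi_i}$ would always imply $\beta\in\ex{\varphi_i}$, and we would have $\ex{\varphi_i}\res\varphi_{i+1}=\Fm$.

Let $z\in\gamma(\varphi_n)$. The marking-off identity gives $y_1\leqslant\dots\leqslant y_{n-1}\leqslant z$, and $u\leqslant y_1$ for all $u\in[\varphi_1]$. By transitivity, if $\varphi_1\in z$, then $z\in\gamma(\varphi_1)$. Now let $\delta\in\ex{\varphi_1}$ and $\varphi_1\lor\beta\in\ex{\varphi_n}$. Each $z\in\gamma(\varphi_n)$ contains $\beta$ or $\varphi_1$, and in the second case it contains $\delta$. Hence $\delta\lor\beta\in\ex{\varphi_n}$. This shows that $\delta\in\ex{\varphi_n}\res\varphi_1$.
\end{proof}

\subsection{Cycles}

In this subsection $\oplus$ satisfies the basic postulates. For an input $\varphi$, put $m(\varphi)=\Min(\ex\varphi)$. This is a non-empty subset of $[\varphi]$ with intersection $\ex\varphi$. A world is \textit{revealed} if it belongs to some $m(\varphi)$. For worlds $x,y$, define:
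\begin{description}
\item $x\wk y$ if there is an input $\varphi\in x$ with $y\in m(\varphi)$;
\item $x\st y$ if there is an input $\varphi\in x$ with $y\in m(\varphi)$ and $\ex\varphi\nsubseteq x$.
\end{description}
Three facts are immediate from the definitions:
\begin{description}
\item (F1) if $x\wk y$ and $x'$ is a world including $x$, then $x'\wk y$;
\item (F2) if $x$ is revealed, then $x\wk x$;
\item (F3) if $x\wk y$, then $x\cap y\neq\Theta$; if $x\st y$, then $x\wk y$ and $y\nsubseteq x$.
\end{description}
A \textit{cycle of length} $n\geq2$ is a sequence of worlds, not necessarily distinct, with
\[
x_1\wk x_2\wk\dots\wk x_n\st x_1 .
\]
All its members are revealed.

\begin{lemma}\label{lem:cycle}
\Loop n holds if and only if there is no cycle of length $n$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:res}(i), \Loop n fails if and only if there are inputs $\varphi_i$ and worlds $x_i\in m(\varphi_i)$, for $1\leq i\leq n$, such that $\varphi_{i+1}\in x_i$ for $i<n$, $\varphi_1\in x_n$ and $\ex{\varphi_1}\nsubseteq x_n$. This says precisely that $\varphi_{i+1}$ witnesses $x_i\wk x_{i+1}$ and that $\varphi_1$ witnesses $x_n\st x_1$.
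\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:order}]
By Lemma \ref{lem:cycle} there are no cycles. Let $\wk^*$ be the reflexive and transitive closure of $\wk$ on the set of worlds. It induces a partial order on its equivalence classes, and every partial order extends to a linear order \cite{Szpilrajn}. So there is a total preorder $\leqslant$ that extends $\wk^*$ and has the same equivalence classes.

Let $\varphi$ be an input. By the definition of $\wk$, $m(\varphi)\subseteq\gamma_\leqslant(\varphi)$. Hence $\gamma_\leqslant(\varphi)\neq\emptyset$ and $\bigcap\gamma_\leqslant(\varphi)\subseteq\ex\varphi$. For the converse, take $y\in\gamma_\leqslant(\varphi)$ and $x\in m(\varphi)$. Then $x\leqslant y\leqslant x$, so $x\wk^* y$. If $\ex\varphi\nsubseteq y$, then $y\neq x$ and $y\st x$, which closes a cycle. Therefore $\ex\varphi\subseteq y$.
\end{proof}

\textit{In the next three lemmas, assume also \Loop2.} By Lemma \ref{lem:res}(i), it gives, for inputs $\varphi$ and $\psi$:
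\begin{equation}\label{eq:two}
\text{if $x\in m(\varphi)$, $y\in m(\psi)$, $\psi\in x$ and $\varphi\in y$, then $\ex\varphi\subseteq y$ and $\ex\psi\subseteq x$.}
\end{equation}

\begin{lemma}\label{lem:small}\mbox{}
\begin{description}
\item (i) If $x\in m(\varphi)$, $\psi\in x$ and $\psi\vdash\varphi$, then $\psi$ is an input and $x\in m(\psi)$.
\item (ii) If $x$ is revealed, $x\wk y$ and $x\subseteq y$, then $x=y$.
\end{description}
\end{lemma}

\begin{proof}
(i) By (D1), $\psi$ is an input. The set $m(\psi)$ is non-empty, and each $y\in m(\psi)$ contains $\varphi$. So \eqref{eq:two} gives $\ex\psi\subseteq x$, and $\ex\varphi\subseteq y$ for every such $y$. Choose $y\in m(\psi)$ with $y\subseteq x$. Since $x$ is minimal over $\ex\varphi$, we have $y=x$.

(ii) Let $\varphi$ witness $x\wk y$. By (F2) and (F1), $y\wk x$. As there is no cycle of length two, $x\st y$ fails. So $\ex\varphi\subseteq x$, and the minimality of $y$ gives $x=y$.
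\end{proof}

A sentence cannot in general define a finite set of worlds. The next lemma provides an input that is an adequate substitute.

\begin{lemma}[Localization]\label{lem:local}
Let $S$ be a finite non-empty set of revealed worlds with $\bigcap S\neq\Theta$. There is an input $\chi\in\bigcap S$ such that:
\begin{description}
\item (i) $S\cap m(\chi)\neq\emptyset$;
\item (ii) every $x\in S$ with $\ex\chi\subseteq x$ includes a member of $S\cap m(\chi)$.
\end{description}
In particular, if $x,y$ are revealed and $x\cap y\neq\Theta$, then $x\wk y$, or $y\st x$, or $x\subsetneq y$.
\end{lemma}

\begin{proof}
By \eqref{eq:input}, fix an input $\theta\in\bigcap S$. Let $S_0$ be the set of $\subseteq$-minimal members of $S$. For $s\in S_0$, let $\varphi_s$ be the conjunction of $\theta$, an input $\psi$ with $s\in m(\psi)$, and one sentence of $s\setminus x$ for each $x\in S$ with $s\nsubseteq x$. Then $\varphi_s\in s$. By Lemma \ref{lem:small}(i), $\varphi_s$ is an input and $s\in m(\varphi_s)$. By construction,
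\begin{equation}\label{eq:sep}
\text{for $x\in S$ and $s\in S_0$:}\qquad \varphi_s\in x\iff s\subseteq x .
\end{equation}
Put $\chi=\bigvee_{s\in S_0}\varphi_s$. Then $\chi\in\bigcap S$ and $\chi\vdash\theta$, so $\chi$ is an input by (D1). By primeness, every member of $m(\chi)$ contains some $\varphi_s$.

\textit{Claim: if $z\in m(\chi)$ contains $\varphi_s$, then $s\in m(\chi)$.} Applied to $z$ and $s$, \eqref{eq:two} gives $\ex\chi\subseteq s$. Choose $z'\in m(\chi)$ with $z'\subseteq s$, and $t\in S_0$ with $\varphi_t\in z'$. Then $\varphi_t\in s$, so $t\subseteq s$ by \eqref{eq:sep}, and $t=s$ because $s\in S_0$. Thus $\varphi_s\in z'$. Applied to $z'$ and $s$, \eqref{eq:two} now gives $\ex{\varphi_s}\subseteq z'$. Since $s$ is minimal over $\ex{\varphi_s}$, we have $z'=s$. This proves the claim.

As $m(\chi)\neq\emptyset$, (i) follows. For (ii), choose $z\in m(\chi)$ with $z\subseteq x$, and $s\in S_0$ with $\varphi_s\in z$. Then $s\in m(\chi)$ by the claim, and $s\subseteq x$ by \eqref{eq:sep}.

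For the last assertion, take $S=\{x,y\}$. If $y\in m(\chi)$, then $x\wk y$. Otherwise $S\cap m(\chi)=\{x\}$ and $x\neq y$. In that case either $\ex\chi\nsubseteq y$, so that $y\st x$, or (ii) gives $x\subsetneq y$.
\end{proof}

\begin{lemma}[Shortest cycles]\label{lem:short}
If there is a cycle, then a shortest cycle either has length three and is a triangle, or has length four and is a square.
\end{lemma}

\begin{proof}
Let $x_1\wk\dots\wk x_n\st x_1$ be a shortest cycle. By \Loop2, $n\geq3$. By (F3),
\begin{equation}\label{eq:ends}
x_1\nsubseteq x_n .
\end{equation}
Call $(i,j)$ a \textit{chord} if $1\leq i$, $i+2\leq j\leq n$ and $(i,j)\neq(1,n)$.

\smallskip
(a) \textit{If $j\geq i+2$, then $x_i\wk x_j$ fails. If $i<j$ and $(i,j)\neq(1,n)$, then $x_j\st x_i$ fails.} In the first case we could otherwise delete the terms between $x_i$ and $x_j$. In the second, $x_i,\dots,x_j$ would be a shorter cycle.

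\smallskip
(b) \textit{$x_i\nsubseteq x_{i+1}$ for $i<n$.} Otherwise the two are equal by Lemma \ref{lem:small}(ii), and one of them can be deleted.

\smallskip
(c) \textit{If $(i,j)$ is a chord, then $x_i\cap x_j\neq\Theta$.} Suppose that $x_i\cap x_j=\Theta$. By Lemma \ref{lem:prime}(iii), every world includes $x_i$ or $x_j$. If $j<n$, apply this to $x_{i+1}$. By (b) it includes $x_j$, so $x_{i+1}\wk x_{j+1}$ by (F1), against (a). If $j=n$, then $i\geq2$, and we apply it to $x_1$. If $x_i\subseteq x_1$, then $x_1\wk x_{i+1}$ by (F1). If $x_n\subseteq x_1$, then $x_1\wk x_n$ by (F2) and (F1). Both contradict (a).

\smallskip
(d) \textit{If $(i,j)$ is a chord, then $x_i\subsetneq x_j$.} By (c), the last assertion of Lemma \ref{lem:local} applies to $x_i$ and $x_j$, and (a) excludes its first two alternatives.

\smallskip
If $n\geq5$, both $(1,3)$ and $(3,n)$ are chords. Then $x_1\subsetneq x_3\subsetneq x_n$, against \eqref{eq:ends}.

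If $n=4$, (d) gives $x_1\subsetneq x_3$ and $x_2\subsetneq x_4$. We have $x_1\nsubseteq x_4$ by \eqref{eq:ends}, $x_2\nsubseteq x_3$ by (b), and $x_1\cap x_2\neq\Theta$ by (F3). So the cycle is a square.

Let $n=3$ and $S=\{x_1,x_2,x_3\}$. By (F3), no two members of $S$ have intersection $\Theta$. Suppose that $\bigcap S\neq\Theta$. Take $\chi$ from Lemma \ref{lem:local}, and let $i$ be the largest index with $x_i\in m(\chi)$. If $i=3$, then $x_1\wk x_3$, against (a). So $i<3$. By (a), $x_{i+1}\st x_i$ fails, whence $\ex\chi\subseteq x_{i+1}$. By Lemma \ref{lem:local}(ii), $x_k\subseteq x_{i+1}$ for some $k\leq i$. This contradicts (b) or \eqref{eq:ends}. Therefore $\bigcap S=\Theta$, and the cycle is a triangle.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:collapse}]
By Lemmas \ref{lem:L2} and \ref{lem:cycle}, \Loop2 holds and there is no cycle of length at most $\ell(\Theta)$. By Lemma \ref{lem:short} and Definition \ref{def:shapes}, a shortest cycle would have length at most $\ell(\Theta)$. So there is no cycle at all, and Lemma \ref{lem:cycle} gives every \Loop n.
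\end{proof}

\subsection{The main theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]\mbox{}

\noindent(Construction $\Rightarrow$ postulates): (iv) implies (i), and (ii) implies (iii), by definition. Lemmas \ref{lem:sound} and \ref{lem:L2} show that (i) implies (ii).

\noindent(Postulates $\Rightarrow$ construction): Assume (iii). Since $\ell(\Theta)\leq4$, Lemma \ref{lem:L2} gives \Loop{\ell(\Theta)}. Lemma \ref{lem:collapse} gives every \Loop n, and Lemma \ref{lem:order} gives (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We prove (ii) first. Let $r=\ell(\Theta)$, and let $S=\{x_1,\dots,x_r\}$ be a triangle if $r=3$ and a square if $r=4$. Put $x_0=x_r$. For $1\leq i\leq r$, the worlds $x_{i-1}$ and $x_i$ are incomparable and $x_{i-1}\cap x_i\neq\Theta$. (In a square, each of these intersections includes $x_1\cap x_2$.) Let $U_i$ be the set of members of $S$ that include $x_{i-1}$ or $x_i$:
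\begin{align*}
r=3:\quad&U_1=\{x_1,x_3\},\quad U_2=\{x_1,x_2\},\quad U_3=\{x_2,x_3\};\\
r=4:\quad&U_1=\{x_1,x_3,x_4\},\quad U_2=S,\quad U_3=\{x_2,x_3,x_4\},\quad U_4=\{x_3,x_4\}.
\end{align*}

The \textit{trace} of an input $\varphi$ is $S\cap[\varphi]$. It is upward closed in $S$, and it differs from $S$ when $r=3$. So a non-empty trace other than the $U_i$ is a singleton or, when $r=4$, one of $\{x_1,x_3\}$ and $\{x_2,x_4\}$. In such a trace, the member of least index is included in all members.

Each $U_i$ is the trace of an input $\varphi_i$. To see this, take an input in $x_{i-1}\cap x_i$, by \eqref{eq:input}. For each $y\in S\setminus U_i$, conjoin it with a sentence of $(x_{i-1}\cap x_i)\setminus y$, which exists by Lemma \ref{lem:prime}(iii). The result has trace $U_i$ and is an input by (D1).

Define
\[
\ex\varphi=\begin{cases}
Cn(\Theta\cup\{\varphi\})&\text{if the trace of $\varphi$ is empty},\\
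x_1&\text{if the trace of $\varphi$ is $U_1$},\\
\bigcap(S\cap[\varphi])&\text{otherwise}.
\end{cases}
\]
The basic postulates hold. We have $m(\varphi_1)=\{x_1\}$. For $i\geq2$, $\ex{\varphi_i}=x_{i-1}\cap x_i$, so $m(\varphi_i)=\{x_{i-1},x_i\}$ by Lemma \ref{lem:prime}(iii). Thus $\varphi_i$ witnesses $x_{i-1}\wk x_i$ for $i\geq2$, and $\varphi_1$ witnesses $x_r\st x_1$. By Lemmas \ref{lem:cycle} and \ref{lem:sound}, $\oplus$ is not transitively relational.

For $1\leq k\leq r$, let $\leqslant_k$ be the total preorder with $x_1,\dots,x_k$ on the top level, the rest of $S$ on the next level, and all other worlds on the bottom level. Having finitely many levels, it generates an operation $\oplus_k$. On an input with empty trace, $\oplus_k$ returns $\bigcap[\varphi]=Cn(\Theta\cup\{\varphi\})$. On a non-empty trace other than the $U_i$, it returns the member of least index. In both cases it agrees with $\oplus$. On the remaining traces the values are as follows; for $r=3$, omit the last row and the last column.
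\[
\begin{array}{c|cccc}
&U_1&U_2&U_3&U_4\\\hline
\oplus&x_1&x_1\cap x_2&x_2\cap x_3&x_3\cap x_4\\\hline
\oplus_r&\boxed{x_1\cap x_r}&x_1\cap x_2&x_2\cap x_3&x_3\cap x_4\\
\oplus_1&x_1&\boxed{x_1}&x_2\cap x_3&x_3\cap x_4\\
\oplus_2&x_1&x_1\cap x_2&\boxed{x_2}&x_3\cap x_4\\
\oplus_3\ (r=4)&x_1&x_1\cap x_2&x_2\cap x_3&\boxed{x_3}
\end{array}
\]
So, for each $i$, one of the $\oplus_k$ agrees with $\oplus$ on all inputs whose trace is not $U_i$. Given fewer than $r$ inputs, some $U_i$ is the trace of none of them. This proves (ii).

(i) If $n\geq\ell(\Theta)$, the characterization follows from Lemmas \ref{lem:L2}, \ref{lem:sound}, \ref{lem:order} and \ref{lem:collapse}. If $2\leq n<\ell(\Theta)$, each instance of \Loop n involves fewer than $\ell(\Theta)$ inputs. By (ii) and Lemma \ref{lem:sound}, the operation just constructed satisfies it. So the characterization fails. The last sentence of (i) is the case $n=2$, by Lemma \ref{lem:L2}.
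\end{proof}

\begin{proof}[Proof of Remark \ref{rem:unsound}]
Use the notation of the last proof, with $r=4$. Put $\psi=\varphi_2$ and $\varphi=\varphi_3\land\varphi_2$. By (D1), $\varphi$ and $\varphi\lor\psi$ are inputs, with traces $U_3$ and $U_2$. The operation $\oplus_2$ sends them to $x_2$ and $x_1\cap x_2$, respectively. But $Cn((x_1\cap x_2)\cup\{\varphi\})\subseteq x_3$, whereas $x_2\nsubseteq x_3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:boolean}]
The explainable sentences form an input domain, by Lemma \ref{lem:domain}. On it, the original postulates are equivalent to the first seven of Definition \ref{def:post} (Subsection \ref{sec:dist}). The displayed condition is \Loop3, by Lemma \ref{lem:res}(iii). By Lemma \ref{lem:prime}(iv) there are no squares, and $\Min(\Theta)$ is the set of maximal non-trivial supersets of $\Theta$. So $\ell(\Theta)=3$ if there are exactly three of these, and $\ell(\Theta)=2$ otherwise. Now apply Theorem \ref{thm:sharp}(i) and Lemma \ref{lem:L2}.
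\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:revision}]
Put $Cn'(\emptyset)=\emptyset$, and $Cn'(\Gamma)=Cn(\Gamma)$ for $\Gamma\neq\emptyset$. This is again a distributive logic, and $\Theta=\emptyset$ is one of its non-trivial belief sets. The appropriate sentences are those with $Cn(\{\varphi\})\neq\Fm$. The worlds are the prime theories of $Cn$ together with $\emptyset$. The latter belongs to no $[\varphi]$, so its position in a relation is irrelevant. Put $\ex\varphi=K*\varphi$. The basic postulates then say that $K*\varphi$ is a non-trivial belief set containing $\varphi$.

Assume (i). Theorem \ref{thm:main} gives the basic postulates and \post8. If $K\cup\{\varphi\}$ is non-trivial, the greatest prime theories containing $\varphi$ are those that include $K\cup\{\varphi\}$. Their intersection is $Cn(K\cup\{\varphi\})$, by Lemma \ref{lem:prime}(i).

Assume (ii). Theorem \ref{thm:main} gives a total preorder that generates the operation. Restrict it to the prime theories of $Cn$, and move those that include $K$ to a new top level. If $K\cup\{\varphi\}$ is trivial, no member of $[\varphi]$ has moved, and the value at $\varphi$ is unchanged. Otherwise the new value is $Cn(K\cup\{\varphi\})$, which is $K*\varphi$ by assumption.
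\end{proof}

\end{appendices}

\end{document}
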